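\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Voc}{\mathcal{V}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf\em #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Wide Randomly Initialized Transformers are \\ Computationally Universal \\ under Extended Autoregressive Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schuurmans, Dai and Zanini conjectured that a language model is, with probability close to one, a universal computer before it is trained. We prove this for transformers of large width $d$. The result covers pre-normalized softmax transformers of any fixed depth with rotary or no positional encoding, smooth activations, untied embeddings, head dimension tending to infinity, and vocabulary size polynomially related to $d$. All weights, including the embeddings, are Gaussian and frozen, and decoding is greedy over the whole vocabulary. With probability $1-d^{-\Omega(1)}$ there are a system prompt of ordinary tokens and a block code, both depending on the weights, under which extended autoregressive decoding runs a universal Lag system on every input for any number of steps. For any fixed $\delta>0$, a context of $d^\delta$ tokens suffices. In the same setting, ordinary sliding-window decoding with a retained system prompt runs any fixed Turing machine in space $d^{\Omega(1)}$ with no limit on time. Moreover, one prompt can serve $d^{\Omega(1)}$ independently initialized models, each with its own code. The exponents are small, so the results are asymptotic.
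\end{abstract}

\section{Introduction}
\label{sec:intro}

Does a language model owe its ability to compute to its training? Schuurmans, Dai and Zanini \cite{sdz24} showed that a prompted, trained model is a universal computer under \emph{extended autoregressive decoding}, in which a bounded context moves along a string and the responses are appended to its end. Their argument checks that the model applies each of the $2027$ rules of a universal Lag system. They closed with the conjecture that a randomly initialized model is already universal with probability nearly one. They also asked whether one system prompt could work for many models. Lewandowski, Machado and Schuurmans \cite{lms26} later trained encoder and decoder networks to find suitable codebooks for individual random models. This certifies the sampled instances, but gives no bound on the probability that an initialization is universal. The existing theorems on universality of random transformers \cite{hsulai26,liuetal26} let the user choose real-valued input vectors, whereas the user of a language model can only choose tokens.

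We prove the conjecture for wide transformers. The setting is a pre-normalized softmax transformer of fixed depth with Gaussian weights, smooth activations, untied embeddings, and rotary or no positional encoding. The width $d$ and the head dimension tend to infinity, and the vocabulary size is polynomially related to $d$. We choose only a system prompt and a code that represents each symbol by a set of token blocks. Both depend on the weights, but neither depends on the input or on the length of the computation. Generated blocks are fed back to the model unchanged.

The proof gives two more results in this setting. With an ordinary sliding window and a retained prompt, the model runs computations that use $d^{\Omega(1)}$ memory cells, even when their duration is exponential in a power of the context length. Also, a single prompt can program $d^{\Omega(1)}$ independent models, each with its own code. The exponents we obtain are far too small to say anything about deployed model sizes.

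The mechanism is as follows. After a long repetition of one token, the next token of a random transformer depends almost only on the current token. Greedy decoding therefore walks through a random directed graph on the vocabulary. At a few tokens the two largest logits nearly tie, and a short additional section of the prompt can break many of these ties independently. This leaves a large choice of paths that the model can be made to generate. We select paths as codewords so that their faint effects on later ties add up to a signal that the model can read.

The argument proceeds in stages. Section~\ref{sec:model} defines the model and the decoding procedures, and Section~\ref{sec:programs} introduces an intermediate model of computation, the block program. Section~\ref{sec:linear} linearizes the transformer behind a long prompt. Section~\ref{sec:graph} studies the graph of greedy choices, and Section~\ref{sec:control} shows how a prompt controls its near ties. Section~\ref{sec:compile} combines these tools to simulate any block program of size $d^{\Omega(1)}$. Finally, Section~\ref{sec:universal} derives the three results above as Theorem~\ref{thm:lag}, Theorem~\ref{thm:window} and Corollary~\ref{cor:many}.

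\section{Random transformers and autoregressive decoding}
\label{sec:model}

For $y,y'\in\RR^k$ write $\ip{y}{y'}=y\cdot y'/k$, $\|y\|^2=\ip{y}{y}$ and $\hat y=y/\|y\|$. Thus $y\mapsto\hat y$ is RMS normalization. The Euclidean norm is written $|y|$.

\subsection{The model}

Fix a depth $L\geq1$, a constant $\alpha\geq1$, and a smooth activation $\psi:\RR^2\to\RR$ whose derivatives of every order grow at most polynomially. This includes GELU and SwiGLU. The width $d$ tends to infinity. The vocabulary $\Voc$ has size $V\in[d^{1/\alpha},d^\alpha]$, and the feedforward width lies in $[d/\alpha,\alpha d]$. There are $H$ heads of dimension $d_H=d/H$, where $d_H\to\infty$ at any rate. Relative positions are encoded by arbitrary deterministic orthogonal matrices $R_0,R_1,\dots$ of size $d_H$. Rotary encoding \cite{su24} is one choice, and $R_j=I$ gives no positional encoding.

The stream $y_i\in\RR^d$ at position $i$ starts as the embedding $e_a$ of the token $a$ at that position. Each layer has its own matrices and performs, in order,
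\begin{align*}
\zeta^h_{ij}&=\frac{(W_Q^h\hat y_i)\cdot R_{i-j}(W_K^h\hat y_j)}{\sqrt{d_H}},
&
o_i^h&=\frac{\sum_{j\leq i}\exp(\zeta^h_{ij})\,W_V^h\hat y_j}{\sum_{j\leq i}\exp(\zeta^h_{ij})},
\\
y_i&\gets y_i+W_O\,(o_i^1,\dots,o_i^H),
&
y_i&\gets y_i+W_3\,\psi(W_1\hat y_i,W_2\hat y_i).
\end{align*}
We write $W_V$ for the $d\times d$ matrix obtained by stacking the $W_V^h$. The logit of token $b$ is $U_b\cdot y$, where $y$ is the final stream at the last position. A final RMS normalization would not change the largest logit, so we omit it.

In a \emph{random transformer} the embeddings are independent standard Gaussian vectors. All matrices, including the unembedding $U$, have independent centred Gaussian entries of variance $1/(\text{number of columns})$.

\subsection{Decoding}

\emph{Greedy decoding with prompt $P$ and window $W$} extends a string as follows. It runs the model afresh on $P$ followed by the last $W$ tokens of the string (all of them if there are fewer), appends the token with the largest logit, and repeats.

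A \emph{$(2,2)$-Lag system} over an alphabet $\Sigma$ is a partial map $\Lag:\Sigma^2\to\Sigma\cup\Sigma^2$. In one iteration it reads the first two symbols of a memory string, appends their image, and deletes the first symbol. It stops when no rule applies or a designated halting symbol is written. Lag systems are due to Wang \cite{wang63}. We use the result of \cite[Sections 6 and 7]{sdz24} that every Turing machine is simulated by a $(2,2)$-Lag system, so that some such system is universal.

Let $h\notin\Sigma$ be a symbol that marks the end of a response. A \emph{block code} of length $B$ assigns disjoint nonempty sets $\Code(\sigma)\subset\Voc^B$ to the symbols $\sigma\in\Sigma\cup\{h\}$. In \emph{extended autoregressive decoding}, the model receives $P$ and the first $2B$ tokens of the memory, and generates greedily until it completes a block in $\Code(h)$. That block is dropped, the rest of the response is appended to the memory, and the first $B$ tokens are deleted.

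The model \emph{simulates} $\Lag$ if, given any codewords for $\sigma_1\sigma_2$, it responds with codewords for $\Lag(\sigma_1\sigma_2)$ followed by a codeword for $h$. If no rule applies, the response must be a codeword for $h$ alone. By induction, the token memory then spells the memory of $\Lag$ at every iteration, on every input.

This is the protocol of \cite{sdz24,lms26}, with $h$ encoded as in \cite{lms26}, except that a symbol may have several codewords. The difference does not affect universality. If each codeword of a symbol in $\Sigma$ is regarded as a symbol of its own, the model executes a larger Lag system that maps onto $\Lag$ symbol by symbol.

\subsection{Probabilistic conventions}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-D})$ for every fixed $D$. Following \cite{eky13}, we write $X\prec Y$ or $X=O_\prec(Y)$ if, for every fixed $\delta>0$, $|X|\leq d^\delta Y$ w.o.p. For vectors and matrices this is meant entrywise. All estimates are uniform over tokens, positions, heads and coordinates, so polynomially many of them can be combined.

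We repeatedly use the following consequence of Gaussian and chi-squared tail bounds. If a weight matrix $W$ is independent of $p,p',u,u'$, then $Wu\prec\|u\|$. If also $W$ has $d$ rows, then
\begin{equation}
\ip{p+Wu}{p'+Wu'}=\ip{p}{p'}+\ip{u}{u'}+O_\prec(d^{-1/2})\,(\|p\|+\|u\|)(\|p'\|+\|u'\|).
\label{eq:gauss}
\end{equation}
By choosing an orthonormal basis, \eqref{eq:gauss} holds simultaneously on any two-dimensional space of pairs $(p,u)$ that is independent of $W$.

\section{Block programs}
\label{sec:programs}

Both decoding procedures will be handled by one abstraction. A \emph{block program} of capacity $N$ consists of the following.
\begin{itemize}
\item A finite set of \emph{letters}, each with a \emph{write slot} in $\{2,\dots,N+1\}$.
\item A nonempty set of \emph{states} $(x,i)$, where $x$ is a letter and $1\leq i\leq N$. Each letter has at most two states.
\item For each state $(x,i)$, a binary decision tree. Its leaves are labelled by letters with write slot $i+1$. Each internal node $\nu$, called a \emph{test}, is labelled by a set $\mathcal A_\nu$ of letters.
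\item For each state $(x,i)$ whose tree has a test, a \emph{placement}, which maps every letter to a slot in $\{1,\dots,i-1\}$.
\end{itemize}
A string $x_1\dots x_i$ is \emph{admissible} if $(x_i,i)$ is a state and its placement, when it has one, maps $x_j$ to $j$ for all $j<i$. The letter $\operatorname{next}(x_1\dots x_i)$ is found by descending the tree of that state, answering yes at $\nu$ exactly when $x_j\in\mathcal A_\nu$ for some $j<i$. The \emph{size} of the program is the maximum of $N$, the number of letters, and the total number of tree nodes.

We will simulate programs of size at most $s=\lfloor d^\beta\rfloor$. Here $\beta\in(0,10^{-4}]$ is any constant that is small enough in terms of $L$, $\alpha$ and $\psi$. Note that $X\prec Y$ implies $|X|\leq sY$ w.o.p. The other scales are listed below, with no attempt to optimize them.
\begin{center}
\begin{tabular}{ll|ll}
$n=s^{700}$ & padding in the prompt & $\lambda=s^{400}$ & length of an epoch\\
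$m=s^{328}$ & adjustable prompt tokens & $B_1=s^3\lambda$ & length of a header\\
$\epsilon=s^{-398}$ & threshold for a fork & $B=B_1+s^{25}\lambda+1$ & length of a block\\
$F=s^{-370}$ & threshold for fragility & $T_*=s^{427}$ & bound on positions
\end{tabular}
\end{center}

Every input will begin with $z^n$ for a fixed token $z$, and \emph{positions are counted from the end of this padding}. The prompt has $m$ further tokens, and the window is $NB$. When the token at offset $\tau$ of the $i$th block is the last token of the input, its position is therefore
\[
T(i,\tau)=m+\min\{(i-1)B+\tau,\;NB\},\qquad 2\leq i\leq N+1,\quad 0\leq\tau\leq B.
\]
Offset $0$ refers to the last token of the preceding block. There are at most $T_*$ pairs $(i,\tau)$, and $T(i,\tau)\leq T_*$.

We set aside distinct \emph{reserved} tokens $z,r_1,\dots,r_{T_*},r'_1,\dots,r'_m$, and call all other tokens \emph{free}. The \emph{environment} $\Env$ consists of all weight matrices, including $U$, and the embeddings of the reserved tokens. We write $\Pr_\Env$ for probability conditional on $\Env$. Under $\Pr_\Env$ the embeddings of the free tokens are still independent standard Gaussians.

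\section{Linear response behind a long prompt}
\label{sec:linear}

An average of identical vectors does not depend on the weights of the average. Hence all positions of $z^n$ carry the same stream at every layer. If the padding were infinitely long, every head would output the value vector of $z$ at later positions as well. Call the resulting network the \emph{limit network}. Its streams depend only on the current token $a$. Let $\hat y_l(a)$ be its normalized input to the $l$th attention sublayer, and let $y^\circ(a)$ be its final stream.

\begin{lemma}
\label{lem:kernel}
At each stage of the limit network there are constants $A_0\geq0$ and $A_1\geq A_0+1$ such that $\ip{y(a)}{y(a')}$ equals $A_1+O_\prec(d^{-1/2})$ if $a=a'$ and $A_0+O_\prec(d^{-1/2})$ otherwise. At the final stage, $\rho=A_0/A_1$ lies strictly between $0$ and $1$.
\end{lemma}

\begin{proof}
For the embeddings, $(A_0,A_1)=(0,1)$. An attention sublayer adds the same vector $W_OW_V\hat y_l(z)$ to every stream, so by \eqref{eq:gauss} it increases both constants by $1$.

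For a feedforward sublayer, let $K(t)=\EE\,\psi(g)\psi(g')$, where $g,g'\in\RR^2$ are standard Gaussian vectors with correlation $t$. This function is Lipschitz, and its Hermite expansion gives $0\leq K(t)\leq K(1)$ for $t\in[0,1]$. Given the input streams, the hidden units are independent and have bounded moments of every order. The inner product of two hidden vectors is therefore $K(\ip{\hat y(a)}{\hat y(a')})+O_\prec(d^{-1/2})$. By \eqref{eq:gauss}, $A_0$ increases by $K(A_0/A_1)$ and $A_1$ increases by $K(1)$.
\end{proof}

Let $Z_b(w)$ be the logit of $b$ on the input $z^nw$. The next lemma must hold for all $w$ at once, since our codewords will depend on the weights.

\begin{lemma}
\label{lem:expand}
Simultaneously for all strings $w=w_1\dots w_T$ with $T\leq T_*$ and all tokens $b$, writing $a=w_T$,
\begin{equation}
Z_b(w)=U_b\cdot y^\circ(a)+\frac1n\sum_{j\leq T}\phi_b(w_j,j;a,T)+O_\prec(T_*^2/n^2).
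\label{eq:expand}
\end{equation}
The coefficients satisfy $\phi_b\prec1$ and have the form
\begin{equation}
\phi_b(u,j;a,T)=U_b\cdot\sum_{l=1}^LJ_l(a)\,W_O^{(l)}\,\Omega_l\,W_V^{(l)}\big(\hat y_l(u)-\hat y_l(z)\big).
\label{eq:phi}
\end{equation}
Here $J_l(a)$ is the product of the Jacobians of the residual feedforward sublayers $l,\dots,L$ at the limit streams of $a$. The matrix $\Omega_l$ is positive diagonal, satisfies $\Omega_l\prec1$ and $\Omega_l^{-1}\prec1$, and depends only on $j$, $T$, the vectors $\hat y_l(u),\hat y_l(a),\hat y_l(z)$, and the query and key matrices of layer $l$.
\end{lemma}

\begin{proof}
Introduce variables $\theta_1,\dots,\theta_T$, and replace the output of each head at each position $i\geq1$ by
\begin{equation}
v_z+\frac{\sum_{1\leq j\leq i}\theta_j\exp(\zeta_{ij})(v_j-v_z)}{E_i+\sum_{1\leq j\leq i}\theta_j\exp(\zeta_{ij})}.
\label{eq:theta}
\end{equation}
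Here $v_j$ and $v_z$ are the value vectors at position $j$ and in the padding, and $E_i$ is the average of the exponentiated scores from position $i$ to the $n$ padding positions. Setting every $\theta_j=1/n$ gives the true network, and $\theta=0$ gives the limit network.

Setting $\theta_j=0$ hides position $j$ from the other positions. So the Taylor coefficient of an activation or score at a given monomial depends on $w$ only through the positions in the monomial and the one or two positions to which the quantity belongs. For each fixed degree there are thus only polynomially many coefficients, over all $w$.

Put $\eta=T_*/n$. We show by induction along the computation that, for each fixed $p$, the coefficients of degree at most $p$ are $\prec1$, and the remainder after degree $p$ at $\theta_j=1/n$ is $\prec\eta^{p+1}$, simultaneously for all $w$. Note that the terms of degree $k$ then contribute $O_\prec(\eta^k)$ in total.

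\emph{Algebraic operations.} The property is preserved by sums and products of two quantities and by averages. It is also preserved by forming $\sum_j\theta_jY_j$, because a monomial of degree $p$ receives at most $p$ contributions.

\emph{Weight matrices.} A coefficient vector entering a matrix is independent of that matrix, so its image is $\prec1$. The remainder grows by at most a fixed power of $d$. Since $\eta$ is a negative power of $d$, we recover this loss by first expanding to a sufficiently higher degree and then bounding the extra terms through their coefficients.

\emph{Scores.} A coefficient of a score is a sum of boundedly many terms $(W_Qc)\cdot R(W_Kc')/\sqrt{d_H}$. Given $c$ and $c'$, such a term is distributed as $\|c\|\|c'\|X$, where $\EE e^{tX}=(1-t^2/d_H)^{-d_H/2}$. As $d_H\to\infty$, this is bounded for each fixed $t$. Hence the coefficients are $\prec1$, and $\exp(\pm\zeta_{ij})\prec1$ at $\theta=0$. Remainders are handled as for matrices.

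\emph{Smooth functions.} The remaining operations are $\psi$, the exponential, the inverse square root in the normalization, and the reciprocal in \eqref{eq:theta}. Their arguments are within $O_\prec(\eta)$ of the values at $\theta=0$. By Lemma~\ref{lem:kernel} and the bound on $\exp(\pm\zeta_{ij})$, their derivatives of each fixed order are $\prec1$ in this range. Taylor's theorem completes the induction.

Taking $p=1$ gives \eqref{eq:expand}. The numerator in \eqref{eq:theta} vanishes at $\theta=0$, so the derivative of \eqref{eq:theta} in $\theta_j$ there is $\exp(\zeta_{ij})(v_j-v_z)/E_i$. The chain rule gives \eqref{eq:phi}, with $\Omega_l$ equal on each head to the limit value of $\exp(\zeta_{Tj})/E_T$.
\end{proof}

For a free token $a$, the \emph{base logits at position $T$} are $Z_b(r_1\dots r_{T-1}a)$. Let $y^T(a)$ be the corresponding final stream. These depend only on $\Env$ and $e_a$. By Lemma~\ref{lem:expand}, the base logits are within $O_\prec(T_*/n)$ of the limit logits. We need to know that they depend continuously on $e_a$, and that they do depend on $T$.

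\begin{lemma}
\label{lem:move}
(a) Let $e,e'$ be standard Gaussian vectors, jointly independent of $\Env$, with $e-e'\prec\eta$. Then the base logits computed with $e_a=e$ and with $e_a=e'$ differ by $O_\prec(\eta)$.

(b) If $T+B/2\leq T'\leq T_*$, then $B/n\prec\min_{t\in\RR}\|y^{T'}(a)-t\,y^T(a)\|$.
\end{lemma}

\begin{proof}
(a) Follow the two computations together. By the proof of Lemma~\ref{lem:expand}, all activations are $\prec1$, and w.o.p. all streams have norm at least $1/2$. The difference of the two inputs to a matrix is independent of that matrix. Thus matrices and scores preserve differences of order $O_\prec(\eta)$. So do $\psi$, normalization, and softmax, which is Lipschitz from $\ell_\infty$ to $\ell_1$.

(b) Let $o,o'$ be the concatenated head outputs of the first layer in the two computations. Applying \eqref{eq:gauss} to each residual addition gives, w.o.p. and for all $t$,
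\[
\|y^{T'}(a)-t\,y^T(a)\|^2\geq\tfrac12\big((1-t)^2+\|o'-to\|^2\big).
\]
Since $\|o\|\prec1$, it suffices to show $B/n\prec\|o'-o\|$. Each head applies $W_V^h$ to an attention average of normalized embeddings, and this average is independent of $W_V$. It therefore suffices to show that, in every head, $B/n$ is $\prec$ the distance between the two averages.

The inner product of such an average with $\hat e_z$ is $(1+G/(nE))^{-1}+O_\prec(d^{-1/2})$. Here $E$ is the padding average in \eqref{eq:theta}, and $G$ is the sum of the other exponentiated scores. We have $E^{\pm1}\prec1$ and $G\prec T_*$. The two padding averages share all but $T_*$ terms, so $E'-E\prec T_*/n$.

Condition on the matrices and $e_a$, and truncate the terms of $G$ at $s$, which w.o.p. changes nothing. The terms from the $r_j$ are independent. The mean of each depends only on its distance from the last position, and is at least $1/2$ because its score is symmetrically distributed. By Hoeffding's inequality, w.o.p. $G'-G\geq B/4-O(s^2\sqrt{T_*})\geq B/8$. Consequently
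\[
\frac{G'}{nE'}-\frac{G}{nE}\geq\frac{B}{8nE'}-O_\prec(T_*^2/n^2).
\]
Both ratios are $o(1)$, and both $T_*^2/n^2$ and $d^{-1/2}$ are smaller than $B/n$ by a power of $d$. The claim follows.
\end{proof}

\section{The graph of greedy choices}
\label{sec:graph}

The \emph{first} and \emph{second choice} of a free token $a$ at position $T$ are the tokens with the two largest base logits. The \emph{gap} is the difference between these logits. At that position, $a$ is a \emph{fork} if its gap is at most $\epsilon$, and is \emph{fragile} if its gap is at most $F$. It is \emph{crowded} if the third largest logit is within $F$ of the largest.

\subsection{Hubs}

To close paths into a finite code, we need tokens that a search can reach long before it starts colliding with itself. Such tokens exist because the padding gives all streams a common component, which favours a few rows of $U$.

\begin{lemma}
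\label{lem:hubs}
There is a constant $\kappa\in(0,1)$ such that, with probability $1-O(1/s)$, the environment has the following properties for a free token $a$.

(a) There are $2s$ free tokens, called \emph{hubs}, such that for each hub $b$ and each $T\leq T_*$,
\[
\textstyle\Pr_\Env(\text{at $T$, the token $a$ has first choice $b$ and is not fragile})\geq V^{-\kappa}.
\]

(b) For each set $\mathcal S$ of at most $s^{1000}V^\kappa$ tokens and each $T\leq T_*$,
\[
\textstyle\Pr_\Env(\text{the first or second choice of $a$ at $T$ lies in $\mathcal S$})\leq s^{-1000}.
\]
\end{lemma}

\begin{proof}
Let $\mu=\EE_\Env\,\hat y^\circ(a)$, which is independent of $U$. Put $G_b=U_b\cdot\hat\mu$, $X_b(a)=U_b\cdot\hat y^\circ(a)$ and $t_0=\sqrt{2\log V}$. For distinct free $a,a'$, Lemma~\ref{lem:kernel} shows that $\ip{\hat y^\circ(a)}{\hat y^\circ(a')}$ equals $\rho+O_\prec(d^{-1/2})$. By averaging, so do $\ip{\hat y^\circ(a)}{\mu}$ and $\|\mu\|^2$. Given everything except $U$, the triple $(G_b,X_b(a),X_b(a'))$ is therefore Gaussian, with covariance within $O_\prec(d^{-1/2})$ of that of
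\begin{equation}
\big(G,\;\sqrt\rho\,G+\sqrt{1-\rho}\,g,\;\sqrt\rho\,G+\sqrt{1-\rho}\,g'\big),
\label{eq:ideal}
\end{equation}
where $G,g,g'$ are independent standard Gaussians. Compare densities on $[-\log V,\log V]^3$. The expectation of any $[0,1]$-valued function of the triple agrees with its expectation under \eqref{eq:ideal}, up to a factor $1+O(d^{-1/4})$ and an additive error smaller than every power of $d$.

(a) Fix $\chi\in(\sqrt\rho,1)$, and fix $\gamma>0$ so small that
\[
\kappa_0=(1+2\gamma-\chi\sqrt\rho)^2/(1-\rho)<1-\rho.
\]
Choose $\kappa_0<\kappa<\kappa'<1-\rho$. Call $b$ a \emph{candidate} if $G_b\in[\chi t_0,\chi t_0+1]$. The number of candidates is binomial with mean $V^{1-\chi^2+o(1)}$, so w.o.p. it is at least half its mean.

Let $p_b=\Pr_\Env(X_b(a)\geq(1+2\gamma)t_0)$, and let $p(G)$ be the corresponding probability under \eqref{eq:ideal} given $G$. For a candidate, $p(G_b)=V^{-\kappa_0+o(1)}$. Expanding the square and using the comparison with \eqref{eq:ideal} gives
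\[
\EE\big[(p_b/p(G_b)-1)^2\;\big|\;b\text{ is a candidate}\big]=O(d^{-1/4}).
\]
Let $p'_b$ be the part of $p_b$ on which some $b'\neq b$ has $X_{b'}(a)\geq(1+\gamma)t_0$. Its average over the other rows of $U$ is at most $V^{-2\gamma}p_b$. A candidate therefore has $p_b-p'_b\geq p(G_b)/4$, except with probability $O(d^{-1/4}+V^{-2\gamma})$.

For small $\beta$, Markov's inequality shows that with probability $1-O(1/s)$ there are $V^{1-\chi^2+o(1)}$ such candidates, and at least $2s$ of them are free. On the event measured by $p_b-p'_b$, the token $b$ wins in the limit network by at least $\gamma t_0\|y^\circ(a)\|$. The base logits differ from the limit logits by $O_\prec(T_*/n)$, which proves (a).

(b) Choose a small $\gamma_1>0$ and then a much smaller $\gamma_2>0$. Call $b$ \emph{light} if $G_b\leq(\sqrt\rho+\gamma_1)t_0$, and a \emph{contender} for $a$ if $X_b(a)\geq(1-\gamma_2)t_0$. W.o.p. at least two tokens have $X_b(a)\geq(1-\gamma_2/2)t_0$, so both choices of $a$ at every position are contenders.

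The form $u^2+(v-\sqrt\rho\,u)^2/(1-\rho)$ is at least $1+\gamma_3$ on $\{u\geq1-\gamma_2,\ v\geq\sqrt\rho+\gamma_1\}$, for some $\gamma_3>0$. Hence $a$ has a contender that is not light with probability $O(V^{-\gamma_3})$. Next let $\omega_b=\Pr_\Env(b\text{ is a contender for }a)$. By \eqref{eq:ideal}, for sufficiently small $\gamma_1$ and $\gamma_2$,
\[
\EE\sum_{b\text{ light}}\omega_b^2\leq2V\cdot V^{-(1-\gamma_2)^2}\cdot V^{-(1-\rho-\gamma_2-\gamma_1\sqrt\rho)^2/(1-\rho)}\leq V^{-\kappa'}.
\]
Apply Markov's inequality to both estimates, and then Cauchy--Schwarz to $\sum\omega_b$ over the light tokens of $\mathcal S$. With probability $1-O(1/s)$, the probability in (b) is $O(sV^{-\gamma_3})+(s|\mathcal S|V^{-\kappa'})^{1/2}$ for all $\mathcal S$ and $T$. This is at most $s^{-1000}$ when $\beta$ is small.
\end{proof}

\subsection{Near ties}

Next we show that forks occur regularly, while more complicated ties are rare.

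\begin{lemma}
\label{lem:ties}
With probability $1-O(1/s)$, the environment has the following properties for a free token $a$.

(a) At every $T\leq T_*$, $\Pr_\Env(a\text{ is a fork})\geq s/\lambda$.

(b) Summed over all pairs $(i,\tau)$, the $\Pr_\Env$-probabilities that $a$ is a fork, fragile, or crowded at $T(i,\tau)$ are at most $s^{31}$, $s^{59}$ and $s^{-311}$ respectively.

(c) Summed over all $i\neq i'$ and $\tau\leq\lambda$, the $\Pr_\Env$-probability that $a$ is fragile at both $T(i,\tau)$ and $T(i',\tau)$ is at most $s^{-60}$.
\end{lemma}

\begin{proof}
(a) Let $e,e'$ be independent standard Gaussian vectors, and let $k=\lfloor\lambda/(4s)\rfloor$. Consider the embeddings $e\cos(j\pi/2k)+e'\sin(j\pi/2k)$ for $0\leq j\leq k$. By Lemma~\ref{lem:hubs}(b), the two endpoints have different first choices with probability at least $1/2$. Consecutive pairs are identically distributed, so each pair has different first choices with probability at least $1/(2k)\geq2s/\lambda$.

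By Lemma~\ref{lem:move}(a), w.o.p. the logits of a consecutive pair differ by at most $s^2/(2\lambda)=\epsilon/2$. By Markov's inequality, w.o.p. the $\Pr_\Env$-probability of a larger difference is below $s/\lambda$. If the logits are this close and the first choices differ, the gap is at most $\epsilon$.

(b) Let $X_1,\dots,X_V$ be independent Gaussians with arbitrary means and common standard deviation $\sigma$. We claim that, up to an error smaller than every power of $d$,
\begin{equation}
\Pr(\text{the two largest differ by at most }\eta)\leq(1+\log V)\,\eta/\sigma.
\label{eq:gap}
\end{equation}
W.o.p. no variable exceeds its mean by $\sigma\log V$. Below that level its hazard rate is at most $(1+\log V)/\sigma$. Given the other variables, the probability that $X_b$ stays below that level and wins by at most $\eta$ is thus at most $(1+\log V)\eta/\sigma$ times the probability that it wins. Summing over $b$ proves \eqref{eq:gap}.

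If the means are equal, then given the third largest value, the top two are independent Gaussians conditioned to exceed it. So the three largest lie within $\eta$ of each other with probability $O((\eta\log V/\sigma)^2)$, up to the same error.

Given $y^T(a)$, the base logits are independent centred Gaussians with $\sigma=\|y^T(a)\|$, and $\sigma\geq1/2$ w.o.p. Markov's inequality now bounds the three sums by $s^2T_*\epsilon$, $s^2T_*F$ and $s^2T_*F^2$, which are the stated values.

(c) The two positions $T<T'$ differ by at least $B/2$. Given both streams and the logits at $T$, the logits at $T'$ are independent Gaussians whose standard deviation is the minimum in Lemma~\ref{lem:move}(b). Two applications of \eqref{eq:gap} bound the unconditional probability by $d^{o(1)}F^2n/B\leq s^{-464}$. There are at most $2s^2\lambda$ terms, so Markov's inequality gives the claim.
\end{proof}

Call the environment \emph{good} if it satisfies the conclusions of Lemmas~\ref{lem:hubs} and~\ref{lem:ties}.

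\section{Margin control with a prompt}
\label{sec:control}

A \emph{probe} is a tuple $\pi=(a,T,b,b')$ with $a$ free, $m<T\leq T_*$ and $b\neq b'$. It represents the contest between $b$ and $b'$ to follow $a$ at position $T$. Its \emph{response} to a token $u$ at position $j<T$ is
\[
f_\pi(u,j)=\phi_b(u,j;a,T)-\phi_{b'}(u,j;a,T),\quad\text{clipped to }[-s,s].
\]
W.o.p. the clipping is inactive for all probes, tokens and positions. The \emph{centred response} $\xi_\pi(u,j)$ is $f_\pi(u,j)$ minus its mean when the embedding in the first argument is replaced by an independent standard Gaussian. Thus $|\xi_\pi|\leq2s$.

Our prompts have the form $P_I=z^np_1\dots p_m$ for a set $I\subset\{1,\dots,m\}$, where $p_j=r'_j$ if $j\in I$ and $p_j=r_j$ otherwise. The effect of putting $j$ in $I$ is described by
\[
\Delta_{\pi,j}=f_\pi(r'_j,j)-f_\pi(r_j,j).
\]
We allow $q\leq\sqrt s$ independent models with the same token names, each probe being attached to one of them. A \emph{family} is a list of $k\leq s^{77}$ probes such that, within each model, all their tokens $b,b'$ are distinct. For a family, write $\Delta_j=(\Delta_{\pi,j})_\pi\in\RR^k$.

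\begin{lemma}
\label{lem:control}
W.o.p. the following hold for every family and every $v\in\RR^k$ with $|v|=1$.

(a) $\sum_{j\leq m}|v\cdot\Delta_j|\geq m/s$.

(b) If the probes belong to one model, then for any positions $j_\pi<T_\pi$ the sum $\sum_\pi v_\pi\xi_\pi(u,j_\pi)$ has variance at least $s^{-3}$ over an independent Gaussian embedding of $u$.
\end{lemma}

\begin{proof}
All matrices below belong to the last layer. Its contribution to the unclipped response is
\[
g_\pi\cdot W_V\big(\hat y_L(u)-\hat y_L(z)\big),\qquad g_\pi=M^\top(U_b-U_{b'}),\quad M=J_L(a)W_O\Omega_L.
\]

\step{Claim 1}
W.o.p., for every token $u$, every choice of its position for each probe, and every family in one model, $|\sum_\pi v_\pi g_\pi|\geq s^{-1/4}|v|$ for all $v$.

Write $J_L(a)=I+W_3D$ and $Q=W_O\Omega_L$. The matrices $D$ and $Q$ are independent of $W_3$, and $D$, $Q$ and $M$ have operator norm $\prec1$. In Frobenius norm we have $d\prec|Q|_F^2$ and
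\[
|M|_F^2\geq|Q|_F^2+2\operatorname{tr}(Q^\top W_3DQ).
\]
Given $D$ and $Q$, the trace is a centred Gaussian of variance $\prec1$. Hence $d\prec|M|_F^2$. Since $U$ is independent of every $M$, Gaussian concentration gives $|g_\pi|^2=2|M|_F^2/d+O_\prec(d^{-1/2})$. It also gives $g_\pi\cdot g_{\pi'}\prec d^{-1/2}$ when the two probes use disjoint rows of $U$. These are polynomially many estimates, and $k\leq d^{1/4}$, so the claim follows.

\step{Claim 2}
W.o.p. (a) holds, and it also holds with $\Delta_{\pi,j}$ replaced by $f_\pi(r'_j,j_\pi)-f_\pi(r_j,j_\pi)$, for all choices of positions $j_\pi$.

Fix the family, the positions and $v$. In some model, the coordinates of $v$ have norm at least $s^{-1/4}$. Condition on everything except the last $W_V$ of that model, and also on $W_V\hat y_L(z)$. This determines its entire limit network, every $g_\pi$, and the contributions of the earlier layers to \eqref{eq:phi}. We may assume that Claim 1 holds. By Lemma~\ref{lem:kernel}, we may also assume that the Gram matrix of $\hat y_L(z)$ and the $2m$ vectors $\hat y_L(r_j),\hat y_L(r'_j)$, $j\leq m$, is at least $c_0I$ for a constant $c_0>0$.

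The images of these $2m$ vectors under $W_V$ are then conditionally Gaussian, with joint covariance at least $c_0I$. By Claim 1, the $m$ unclipped variables $v\cdot\Delta_j$ have joint covariance at least $(c_0/s)I$. Their joint density is therefore at most $(s/c_0)^{m/2}$. The $\ell_1$ ball of radius $2m/s$ has volume $(4m/s)^m/m!$, so
\[
\Pr\Big(\sum_j|v\cdot\Delta_j|\leq2m/s\Big)\leq\Big(\frac{4e}{\sqrt{c_0s}}\Big)^m\leq e^{-m}.
\]
There are $d^{O(k)}$ choices of the family, the positions, and a point in a net of the unit sphere with mesh $1/(2s^2\sqrt k)$. As $k\log d=o(m)$, a union bound covers all of them. When clipping is inactive, the sum is $2sm\sqrt k$-Lipschitz in $v$, so it is at least $m/s$ on the whole sphere.

\step{Claim 3}
W.o.p. (b) holds.

Condition on everything except the embeddings of the $r_j$ and $r'_j$. This determines whether (b) fails. If it does, select a witness with $v$ in a fixed countable dense set. For this witness, the second sum in Claim 2 has conditional mean at most $\sqrt2\,ms^{-3/2}$. It is thus below $m/s$ with conditional probability at least $1/2$. So (b) fails with at most twice the probability that Claim 2 fails.
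\end{proof}

\begin{corollary}
\label{cor:tune}
W.o.p., for every family and every target $K\in\RR^k$ with $|K|\leq m/(4s)$, there is a set $I$ such that $|\sum_{j\in I}\Delta_{\pi,j}-K_\pi|\leq2s^{78}$ for every $\pi$ in the family.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:control}(a) and the separating hyperplane theorem, the convex set $\{\sum_jt_j\Delta_j:t\in[0,1]^m\}$ contains the ball of radius $m/(2s)$ about $\frac12\sum_j\Delta_j$. By Hoeffding's inequality, w.o.p. $|\sum_j\Delta_{\pi,j}|\leq s^2\sqrt m$ for every probe. The centre then has norm below $m/(4s)$, so $K=\sum_jt_j\Delta_j$ for some $t\in[0,1]^m$. A vertex of the polytope of such $t$ has at most $k$ fractional coordinates. Rounding them changes each coordinate of the sum by at most $2sk$.
\end{proof}

We also need upper bounds on the effect of generated text. A \emph{run} in slot $i$ is a sequence of distinct free tokens $a_\tau,\dots,a_{\tau'}$ at consecutive offsets, in which each $a_{t+1}$ is the first choice of $a_t$ at $T(i,t)$.

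\begin{lemma}
\label{lem:runs}
Given a good environment, w.o.p. every run has the following properties.

(a) At most $s^{32}$ of its tokens are forks, and at most $s^{60}$ are fragile, at their positions $T(i,t)$.

(b) If it has length $\ell$ and is placed at any consecutive positions before $T_\pi$, for any probe $\pi$, then its centred responses sum to at most $s^2\sqrt\ell$ in absolute value.
\end{lemma}

\begin{proof}
A run is determined by its first token, its slot and its range of offsets, so there are polynomially many cases. Fix one and reveal the embeddings in order, stopping if a repeated or reserved token is reached. Each revealed embedding is a new independent Gaussian. Part (a) follows from Lemma~\ref{lem:ties}(b) and the Chernoff bound.

For (b), first condition on the embedding of the token $a$ of the probe, and stop also on reaching $a$. By Azuma's inequality, w.o.p. every run that avoids $a$ has sum at most $s^2\sqrt\ell/3$ in absolute value. A run containing $a$ consists of $a$ and at most two such runs.
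\end{proof}

By Cauchy--Schwarz, $k$ runs of total length $\ell$ have total centred response at most $s^2\sqrt{k\ell}$.

\section{Simulating a block program with a random transformer}
\label{sec:compile}

We can now prove the main technical result. Each codeword will consist of a \emph{header}, in which the model evaluates a decision tree, and a \emph{body}, which records the resulting letter in a form that later tests can read.

\begin{theorem}
\label{thm:compile}
Consider $q\leq\sqrt s$ independent random transformers as in Section~\ref{sec:model}, and fix a block program of size at most $s$ for each. With probability $1-O(q/s)$ there are one prompt $P$ of length $n+m$ and, for each model, disjoint nonempty sets $\Code(x)\subset\Voc^B$ indexed by its letters, with the following property.

If $x_1\dots x_i$ is admissible and $c_j\in\Code(x_j)$ for each $j$, then greedy decoding with prompt $P$ and window $NB$ continues $c_1\dots c_i$ with a word of $\Code(\operatorname{next}(x_1\dots x_i))$. Each token of this word wins by a logit margin of at least $1/n$. All words of $\Code(x)$ end in the same token, which occurs nowhere else in that model's code.
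\end{theorem}

\begin{proof}
We build the code separately for each model in Stages 1--4, and choose the common prompt in Stage 5. Fix a model with a good environment.

Assign a different hub to each letter and each test. The hub of a letter will stand at offset $B_1+1$ of its write slot. The hub of a test at depth $k\geq0$ in the tree of $(x,i)$ will stand at offset $3(k+1)s\lambda$ of slot $i+1$.

\step{Exploration.}
To \emph{open} a token is to reveal its embedding and compute its choices at the position given by its slot and offset. A token is \emph{used} if it is reserved, is a hub, or has been a first or second choice in an earlier opening. An opening is \emph{bad} if the token is crowded or one of its two choices was already used. We open only hubs and tokens produced by openings that were not bad, and we open each at most once. Every opening therefore reveals a Gaussian vector independent of the past.

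The construction will use fewer than $s^{1000}V^\kappa$ tokens. Consider a path with at most one opening at each offset of a slot. By Lemmas~\ref{lem:hubs}(b) and~\ref{lem:ties}(b), it meets a bad opening with probability at most $s^{-311}+(B+1)s^{-1000}$. By Lemma~\ref{lem:ties}(a), any given $\lambda$ consecutive openings miss all forks with probability at most $e^{-s}$.

A \emph{tip} is an unopened token at the end of a path. To \emph{spread} a tip for $g\leq s$ epochs, extend it through $g$ periods of $\lambda$ steps. In each epoch, every path follows first choices up to its first fork. There it splits into two paths, one for each choice, and both follow first choices for the rest of the epoch. After the last epoch, the paths may be continued by first choices to any prescribed offset. A path is abandoned if it meets a bad opening or finds no fork in an epoch.

Each of the $2^g$ potential paths is lost with probability at most $s^{-300}$. By Markov's inequality, at least $2^{g-1}$ tips reach the prescribed offset, except with probability $2s^{-300}$. Each surviving path consists of at most $g+1$ runs. We declare failure if a spread has too few survivors, or if a path followed outside a spread in Stages 1--3 meets a bad opening.

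\step{Stage 1: tests.}
From the hub of each test $\nu$, follow first choices to the first fork $a_\nu$, declaring failure if this takes more than $\lambda$ openings. Its first choice is the \emph{loose end} for the answer yes, and its second choice is the loose end for the answer no. Let $\pi_\nu$ be the probe formed by $a_\nu$, its position and these two choices. The probes $\pi_\nu$ form a family. Whether Lemma~\ref{lem:control}(b) holds for this family depends only on what has been revealed, and we declare failure if it does not.

\step{Stage 2: bodies.}
Fix a letter $x$. For each test $\nu$, imagine the body of $x$ in the slot assigned to $x$ by the placement of the state containing $\nu$. This determines the position of each body token at the moment when $a_\nu$ is the last input token. The whole body is visible at that moment: $a_\nu$ lies in a header, so the window can only have cut off part of the oldest header. Each body token thus has a vector of centred responses, indexed by the at most $s$ tests. We construct a body for which these vectors sum to approximately
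\[
\big(\Lambda\cdot\mathbf 1[x\in\mathcal A_\nu]\big)_\nu,\qquad\Lambda=s^{216}.
\]

Start at the hub of $x$, in the write slot of $x$, and perform $s^{13}$ rounds of $s^{12}\lambda=s^{412}$ steps each. Let $R$ be the target vector minus the sum accumulated so far, and let $v=R/|R|$ (any unit vector if $R=0$). Spread the current tip for $\lceil\log_2s\rceil+1$ epochs, and keep $s$ of the resulting tips. Continue each by first choices to the end of the round. Retain the continuation whose response sum has the largest inner product with $v$. If the program has no tests, retain any continuation.

Until a bad opening occurs, the embeddings along a continuation are independent Gaussians. Each token contributes a centred term to the inner product, of size at most $2s^{3/2}$ and, by Lemma~\ref{lem:control}(b), of variance at least $s^{-3}$. There are at least $s^{412}/2$ terms. By the Berry--Esseen theorem, the inner product exceeds $s^{204.5}/2$ with conditional probability at least $1/10$. Some continuation achieves this except with probability $0.9^s$, in which case we declare failure.

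By Lemma~\ref{lem:runs}(b), the spreading part of the round contributes a vector of norm at most $s^{203.5}$, and the continuation contributes one of norm at most $s^{208.5}$. The total contribution $u$ of the round therefore satisfies $u\cdot v\geq s^{204}$ and $|u|\leq s^{209}$. Hence
\[
|R-u|^2\leq|R|^2-2s^{204}|R|+s^{418}.
\]
If $|R|\geq s^{214}$, the round reduces $|R|$ by at least $s^{204}/2$. Otherwise it leaves $|R|\leq2s^{214}$. Initially $|R|\leq s^{216.5}$, so after $s^{13}$ rounds $|R|\leq2s^{214}$.

The final tip is at offset $B$, and we call it the \emph{end token} of $x$. The retained path from the hub to the end token is the body of $x$. At each test $\nu$, its total response is within $3s^{214}$ of $\Lambda\cdot\mathbf 1[x\in\mathcal A_\nu]$.

\step{Stage 3: states.}
If $x$ has one state $(x,i)$, its end token is the loose end of that state, at offset $0$ of slot $i+1$. If $x$ has two states $(x,i)$ and $(x,i')$, we must separate their continuations. Open the end token at both $T(i+1,0)$ and $T(i'+1,0)$.
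\begin{itemize}
\item If the two first choices differ, they are the loose ends of the two states.
\item If they agree and the token is a fork at the first position, its second choice there is the loose end of $(x,i)$, and the common first choice is the loose end of $(x,i')$.
\item Otherwise move to the common first choice, increase the offset, and repeat.
\end{itemize}
We declare failure if this takes more than $\lambda$ openings, if an opening is bad at either position (relative to the tokens used before it), or if a token is fragile at both positions. By Lemma~\ref{lem:ties}(c), the last event has probability at most $s^{-60}$ for each letter.

\step{Stage 4: wiring.}
The loose end of a state must lead to the root of its tree, and a loose end of a test must lead to the corresponding child. In either case the destination is a test or a letter, and so has a hub. That hub stands in the same slot, at least $2s\lambda$ offsets later.

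Spread the loose end, using the least $g$ with $2^{g-1}\geq sV^\kappa$, and continue to the offset just before the hub. Open the surviving tips. By Lemma~\ref{lem:hubs}(a), one of them has the hub as its first choice and is not fragile, except with probability $e^{-s}$. Retain the path to that tip, or declare failure if there is none.

There are at most $s$ loose ends. Stages 1--4 therefore use $O(T_*+s^2V^\kappa B+s^{16}B)$ tokens, within the promised bound. Including the exceptional events of the preceding lemmas, the total probability of failure is $O(1/s)$.

\step{The code.}
Each state and each leaf of its tree determine a retained path through offsets $1,\dots,B_1$. Call these paths headers, and let $\Code(x)$ consist of all words formed by a header followed by the body of $x$. The end token of $x$ occurs nowhere else in these words, so the sets $\Code(x)$ are disjoint.

A header consists of at most $2s^2$ runs and a body of at most $s^{14}$ runs. All retained paths together consist of at most $s^{16}$ runs. By Lemma~\ref{lem:runs}(a), they contain at most $s^{48}$ forks and $s^{76}$ fragile tokens.

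Associate with each fragile token the probe given by its position and its two choices. Stage 3 ensures that no token receives two probes. The openings of these tokens were not bad, so they are not crowded and their choices are all distinct. The probes from all $q$ models therefore form a family.

\step{Stage 5: the prompt.}
Consider any probe $\pi=(a,T,b,b')$, and let $g^\circ_\pi$ be the difference of its two base logits. On the input $P_I\,w_{m+1}\dots w_{T-1}\,a$, Lemma~\ref{lem:expand} gives
\begin{equation}
n(Z_b-Z_{b'})=ng^\circ_\pi+\sum_{j\in I}\Delta_{\pi,j}+\sum_{m<j<T}\xi_\pi(w_j,j)-Y_\pi+\text{error},
\label{eq:margin}
\end{equation}
where $Y_\pi=\sum_{m<j<T}\xi_\pi(r_j,j)$ and the error is at most $s^{155}$. By Hoeffding's inequality, w.o.p. $|Y_\pi|\leq s^{216}$ for every probe.

Suppose the window is filled from codewords followed by a prefix of a codeword. It then consists of at most $s^{16}$ runs, so by Lemma~\ref{lem:runs}(b) the last three terms of \eqref{eq:margin} total at most $s^{224}$. The prompt term is at most $2sm=2s^{329}$, whereas $nF=s^{330}$. Thus, for any $I$, every logit difference is within $F/2$ of its base value. A token that is not fragile is followed by its first choice. A retained fragile token is followed by its first or second choice.

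It remains to decide between these two choices. For each probe of the family, define a target $K_\pi$ as follows.
\begin{itemize}
\item If its token is not a fork, let $K_\pi=0$.
\item If its token is a fork other than some $a_\nu$, let $K_\pi=2n\epsilon$ or $-2n\epsilon$, according as the retained path takes the first or the second choice at that position.
\item If $\pi=\pi_\nu$ belongs to the tree of $(x,i)$, let $K_\pi=-ng^\circ_\pi+Y_\pi-X_\nu-\Lambda/2$, where $X_\nu$ is the total centred response of $\pi_\nu$ to the body of $x$ in slot $i$.
\end{itemize}
Each target is at most $2n\epsilon=2s^{302}$ in absolute value, and at most $qs^{48}$ targets are nonzero. Hence $|K|\leq2s^{326.25}\leq m/(4s)$. Corollary~\ref{cor:tune} supplies one set $I$ that meets every target to within $2s^{78}$. Let $P=P_I$.

In the first two cases, $ng^\circ_\pi+K_\pi$ has the required sign and absolute value at least $s^{302}$. This dominates the other terms of \eqref{eq:margin}, so decoding follows the retained path.

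In the third case, suppose the earlier blocks encode an admissible string $x_1\dots x_i$. The bodies of $x_1,\dots,x_{i-1}$ then stand exactly where Stage 2 assumed. The visible headers, including partial ones, consist of at most $s^4$ runs of total length at most $2s^4\lambda$. They contribute at most $2s^{206}$. So \eqref{eq:margin} becomes
\[
n(Z_b-Z_{b'})=\Lambda\Big(\#\{j<i:x_j\in\mathcal A_\nu\}-\tfrac12\Big)+O(s^{215}).
\]
Since $\Lambda=s^{216}$, the model takes the branch for yes exactly when the answer to the test is yes.

By induction over the generated tokens, decoding starts from the end token of $x_i$, follows the header leading to the correct leaf, and then writes the body of that leaf's letter. In every case above the winning margin exceeds $1/n$.
\end{proof}

\section{Universal computation with a random transformer}
\label{sec:universal}

It remains to write the two decoding procedures as block programs. We begin with the conjecture of \cite{sdz24}.

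\begin{theorem}
\label{thm:lag}
For the random transformers of Section~\ref{sec:model} and every $\delta>0$, there is $c>0$ such that the following holds for all large $d$. Let $\Lag$ be any $(2,2)$-Lag system with at most $d^c$ symbols. With probability at least $1-d^{-c}$, there are a system prompt and a block code under which extended autoregressive decoding simulates $\Lag$ on every input. Every forward pass reads at most $d^\delta$ tokens, including the prompt, and every generated token wins by a logit margin of at least $d^{-\delta}$.

In particular, the model is computationally universal under extended autoregressive decoding with probability tending to one.
\end{theorem}

\begin{proof}
Take $N=5$, so that the window never discards a token during a response. For each $\sigma\in\Sigma$, introduce letters $\sigma^{(3)}$ and $\sigma^{(4)}$ that represent $\sigma$. For each two-symbol right-hand side $\sigma\sigma'$, introduce a letter $(\sigma|\sigma')^{(3)}$ that also represents $\sigma$. Finally, let $h^{(3)},h^{(4)},h^{(5)}$ represent $h$. The superscripts are the write slots.

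Each letter $x$ that represents a symbol of $\Sigma$ has the state $(x,2)$, whose placement sends every letter to slot $1$. Its tree tests the letters one at a time, and so identifies the letter in slot $1$. This determines the rule to apply. The leaf is $\sigma^{(3)}$ if the rule outputs $\sigma$, is $(\sigma|\sigma')^{(3)}$ if it outputs $\sigma\sigma'$, and is $h^{(3)}$ if no rule applies. Each such letter has one more state, whose tree is a single leaf:
\[
(\sigma^{(3)},3)\mapsto h^{(4)},\qquad
((\sigma|\sigma')^{(3)},3)\mapsto\sigma'^{(4)},\qquad
(\sigma^{(4)},4)\mapsto h^{(5)}.
\]

The program has size $O(|\Sigma|^4)$. Choose $\beta<\delta/700$ small enough for the preceding sections, let $c=\beta/5$, and apply Theorem~\ref{thm:compile}. Let the codewords of a symbol be those of all letters that represent it. Given any two codewords for symbols of $\Sigma$, the model writes the output of the matching rule and then a codeword for $h$. Each input has at most $n+T_*\leq d^\delta$ tokens, and each margin is at least $1/n\geq d^{-\delta}$. For the last assertion, take $\Lag$ to be a fixed universal Lag system.
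\end{proof}

The theorem applies in particular to the $2027$-rule system of \cite{sdz24}. The decoding loop needs no parser to delimit a response, since a response ends exactly when one of three stop tokens appears. The margin bound shows that the simulation is unaffected by numerical errors below $d^{-\delta}/2$ in each logit, however long it runs.

Extended decoding is needed only to make the memory unbounded. For a one-tape Turing machine with states $Q$ and tape alphabet $\Gamma$, write a configuration on $p$ cells as a word of length $p$ over $\Gamma\cup(Q\times\Gamma)$. The \emph{transcript} of a computation is the infinite word $\#C_0\#C_1\#\cdots$ of its successive configurations, in which a halting configuration repeats forever.

\begin{theorem}
\label{thm:window}
For the random transformers of Section~\ref{sec:model} and every $\delta>0$, there is $c>0$ such that the following holds for every fixed deterministic Turing machine and all large $d$. Let $2\leq p\leq d^c$. With probability at least $1-d^{-c}$, there are a prompt $P$, a window $W$ with $|P|+W\leq d^\delta$, and a block code with this property. For every configuration $C_0$ from which the machine stays within its $p$ cells, greedy decoding with prompt $P$ and window $W$ extends any encoding of $\#C_0\#$ to an encoding of the entire transcript.
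\end{theorem}

\begin{proof}
As in the usual tableau construction \cite{sipser13}, each transcript symbol after $\#C_0\#$ is a fixed function of the three symbols at distances $p+2$, $p+1$ and $p$ before it. Take $N=p+2$. A letter is a pair consisting of a transcript symbol and its index modulo $N$. Every letter $x$ has write slot $N+1$ and the single state $(x,N)$.

If $x$ has index $t$, its placement sends a letter of index $t'\neq t$ to slot $(t'-t)\bmod N$, and sends letters of index $t$ to slot $1$. Any $N$ consecutive letters of a transcript are then admissible. The tree of $x$ identifies the letters of indices $t+1$, $t+2$ and $t+3$, which stand in slots $1$, $2$ and $3$. It outputs the next transcript symbol, with index $t+1$.

Each tree has bounded size, so the program has size $O(p)$. Apply Theorem~\ref{thm:compile} with $W=NB$ and the same $\beta$ and $c$ as before. Each time a block is completed, the window holds an encoding of the last $N$ letters of the transcript. The claim follows by induction.
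\end{proof}

For example, let a language in PSPACE and an input length $\ell$ be given. With high probability, a random transformer of width polynomial in $\ell$ can be prompted to decide all encoded inputs of that length by ordinary sliding-window decoding. The prompt has polynomial length even when the computation takes exponential time.

Finally, we answer the question of \cite{sdz24} about a shared prompt in the case of random models.

\begin{corollary}
\label{cor:many}
Theorems~\ref{thm:lag} and~\ref{thm:window} hold, with the same bounds, for up to $d^c$ independently initialized models that share one system prompt. The prompt depends on all the models. Each model has its own code and may be assigned its own Lag system, or all may run the same fixed Turing machine.
\end{corollary}

\begin{proof}
With $c=\beta/5$, the number $q$ of models is at most $\sqrt s$, and the failure probability $O(q/s)$ in Theorem~\ref{thm:compile} is at most $d^{-c}$.
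\end{proof}

\section{Related work}
\label{sec:related}

The closest work is that of Schuurmans et al.\ \cite{sdz24} and Lewandowski et al.\ \cite{lms26}. Extended decoding, the use of Lag systems to certify a language model, and the conjecture are all due to the former. The latter verify universality for sampled networks of several architectures, using learned codebooks and no system prompt. Their experiments reach small models, about which our bounds say nothing. Theorem~\ref{thm:lag} supplies a guarantee over the initialization, together with a polynomial relation between the width and the size of the rule set.

Other results on random transformers use real-valued inputs. Zhong and Andreas \cite{zhong24} train only the embedding layers and observe algorithmic behaviour. Liu, Andoni and Hsu \cite{liuetal26} prove that a sufficiently wide random transformer can emulate a class of smaller ones through a chosen embedding. Hsu and Lai \cite{hsulai26} prove approximation rates for a random attention layer with a soft prompt. Earlier, Englert and Lazi\'c \cite{englert22} proved that random two-layer networks can be reprogrammed for certain classification tasks through their inputs. In our setting the embeddings are random as well, and each output must beat every other token of the vocabulary.

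A larger literature proves Turing completeness by designing the weights \cite{perez21,merrill24}. This includes a single transformer programmed through discrete prompts \cite{qiu25}, and transformers whose sliding window serves as the memory \cite{liwang25,limaoteng26}. Theorem~\ref{thm:window} shows that a polynomial relation between window length and space already holds at initialization, although our width must grow with the space bound. Cui, Wei and He \cite{cui26} stress that universality claims depend on how the context is managed. Qiao et al.\ \cite{qiao26} prove negative results for a single transformer with an ever-growing context, including a probability-zero result when few chains of thought are permitted. There is no conflict with our theorems, in which the context is bounded.

Several tools in the proof are borrowed. Lemma~\ref{lem:kernel} is a standard kernel recursion for wide networks \cite{daniely16}. The invariance of a constant input under rotary attention is known, and appears as an obstruction to expressiveness in \cite{furuya26}. The rotation argument in Lemma~\ref{lem:ties}(a) follows Kindler and O'Donnell \cite{kindler12}. The rounding in Corollary~\ref{cor:tune} is the basic linear-algebra step of discrepancy theory \cite{beck81}. Assembling a program from fragments that happen to be present in a system is analogous to return-oriented programming \cite{shacham07}.

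\section{Conclusion}
\label{sec:concl}

For wide Gaussian transformers of the form in Section~\ref{sec:model}, universality under extended decoding requires no training. With high probability, one finite string of ordinary tokens and one block code make the model a universal computer for all inputs and all running times. The rules are carried by paths in the model's own graph of greedy choices, and the prompt decides which way its near ties fall.

The construction has clear limits. Its exponents are impractical, its codewords are long, and both the prompt and the code depend on the weights. The proof uses untied embeddings and a growing vocabulary, and it does not cover absolute positional embeddings. It remains open whether a probability guarantee holds with an empty system prompt, as in the experiments of \cite{lms26}. It is also open how long a prompt must be to install a given rule set in a random model. A lower bound would measure how much easier training makes a language model to program.

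\end{document}
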